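# A $d\log d$ curse of dimensionality for the Randomized Polytope Division Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nielen and Tse model greedy sampling as a Markov process and propose the Randomized Polytope Division Method (R-PDM) for selecting points in a $d$-dimensional box. Their convergence theorem for local error functions has no rate. We determine, up to absolute factors in the exponent, the best rate that can be added to it for R-PDM.

Fix the weight parameter $\alpha$. Almost surely, the distance from almost every parameter to the first $n$ selected points is $n^{-\Theta(1/(d\log d))}$. Uniform sampling has exponent $1/d$, while the exponent of R-PDM is at most $15/(16d)$ in every dimension. In large dimensions, the exponent of the covering radius is at most $14/(d\log^3 d)$.

We also consider the schedules $\alpha=n^a$, with weights computed from exact cell averages. These guarantee the optimal exponent $1/d$ for the expected integrated error if and only if $a\ge 1/d$.

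## 1. Introduction

Greedy sampling methods build a set of parameters one point at a time, guided by an error function. Their cost grows quickly with the dimension $d$, and the Polytope Division Method [13] was designed to keep the number of candidate points linear in $d$. Nielen and Tse [12] proposed a randomized version, R-PDM, as part of a stochastic convergence theory. We ask how many points this method needs. With fixed $\alpha$, it needs $\varepsilon^{-\Theta(d\log d)}$ points to come within $\varepsilon$ of a typical parameter, as $\varepsilon\to0$. Independent uniform sampling needs about $\varepsilon^{-d}$.

### Configuration Optimization Problems

Let $P\subset\mathbb R^d$ be a closed box with nonempty interior, scaled to have diameter at most $1$. A configuration $\eta$ is a nonempty finite list of points of $P$. A Configuration Optimization Problem asks for a configuration of given size that minimizes a loss such as $\max_pJ(p,\eta)$ or $\int_PJ(p,\eta)\,dp$. Throughout, $J$ satisfies the conditions of [12, Assumption 3.1].

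**Assumption 1.1.** The local error function $J(p,\eta)\ge0$ is bounded and measurable, and does not increase when a point is added to $\eta$. It vanishes for $p\in\eta$ and is Lipschitz in $p$, with a constant $L_J$ independent of $\eta$.

For a polytope $D$ and an interior point $y$, *facet linking* gives the division
$$\mathsf{FL}(y,D)=\{\operatorname{Conv}(\{y\}\cup F):F\text{ a facet of }D\}.$$
R-PDM starts from $p_1\in\operatorname{int}P$ and $\mathcal D_1=\mathsf{FL}(p_1,P)$. Given $\eta^n=(p_1,\dots,p_n)$ and the division $\mathcal D_n$, it draws $p_{n+1}$ from
$$\lambda_{\rm rpdm}(\eta^n,dy)=\sum_{D\in\mathcal D_n}\frac{e^{\alpha s_n(D)}}{Z_n}\,\mathrm{unif}_D(dy),\tag{1.1}$$
where $\alpha\ge0$ and $Z_n$ is the normalizing constant. The selected cell $D$ is then replaced by $\mathsf{FL}(p_{n+1},D)$.

The *score* $s_n(D)$ is the average of $J(\cdot,\eta^n)$ over $D$. Except in Section 6, it may instead be the value of $J(\cdot,\eta^n)$ at a test point of $D$, as in the algorithm implemented in [12].

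Write
$$\rho_n(p)=\operatorname{dist}(p,\eta^n),\qquad h_n=\max_{p\in P}\rho_n(p).$$
Assumption 1.1 gives $J(p,\eta^n)\le L_J\rho_n(p)$, and $J(p,\eta)=\operatorname{dist}(p,\eta)$ satisfies the assumption. Finding the best rate for this class of error functions therefore amounts to the following.

**Problem 1.2.** How fast do $\rho_n(p)$ and $h_n$ tend to zero under R-PDM?

For independent uniform points, both are $n^{-1/d+o(1)}$, and the exponent $1/d$ is optimal for the average and for the maximum over $p$ (see [10]). In [12], points arrive at the times of a unit-rate Poisson process. Our almost sure exponents are unchanged if $n$ is replaced by that time variable.

### Literature overview

Weak greedy algorithms inherit polynomial rates from the Kolmogorov widths [4], and random training sets are analyzed in [5]. Neither result covers (1.1). The theorem on local error functions in [12, Theorem 3.3] is qualitative, and the rates in [12, Theorem 4.3] require a separate improvement condition.

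An exponential rate for piecewise linear interpolation in dimension one is stated in [12, Theorem 5.9]. It cannot hold as stated: for $f(x)=x^2$ on $[0,1]$, any $n$ interior nodes leave an $L^1$-error of at least $1/(6(n+1)^2)$. We do not use it.

For $\alpha=0$, the division of a simplex has the combinatorial structure of a random Apollonian network, whose degrees and graph distances are studied in [9]. A planar version with area-dependent weights appears in [7]. The volumes of the cells are studied in [8, Example 7.4], and flattening of cells under related subdivisions is proved in [6, 17]. For $d=1$ and $\alpha=0$, the process is a homogeneous fragmentation, to which classical theory applies [3]. For $d\ge2$, cell sizes do not answer Problem 1.2, because a small ball can meet many long, thin cells. We know of no earlier rate for $\rho_n$ or $h_n$ in that case.

We borrow three ideas. The continuous-time embedding goes back to Athreya and Karlin [1]. The passage-time estimate in Proposition 3.4 resembles those of Pemantle and Peres [14] for trees of increasing degree. The growth mechanism in Appendix A is the one that makes random triangular matrices ill-conditioned [16].

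### Outline of paper

Section 2 compares R-PDM with a branching process that ignores the error function. The remaining sections contain the following contributions.

1. For fixed $\alpha$, we bound the almost-everywhere exponent of $\rho_n$ above and below by quantities of order $1/(d\log d)$. In every dimension, it is at most $15/(16d)$ (Section 3).
2. For fixed $\alpha$ and large $d$, we show that $h_n\ge n^{-14/(d\log^3d)}$ eventually (Section 4). Section 5 transfers the lower bounds to a reduced basis problem.
3. For average scores and $\alpha=n^a$, we identify $a=1/d$ as the threshold for the optimal exponent of the expected integrated error (Section 6).

All rates are asymptotic in $n$ with $d$ fixed. Logarithms are natural, $|A|$ denotes volume, and $B_r$ is the closed ball of radius $r$ about the origin. Constants $c,C>0$ may depend on $d$ and other fixed data unless they are called absolute.

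## 2. Polytope division as a branching process

Starting with $\mathcal D_1$, give each cell $D$ an independent uniform point $y_D\in D$, and call the members of $\mathsf{FL}(y_D,D)$ its *children*. This defines an infinite random tree that depends on neither $J$ nor $\alpha$. R-PDM only decides the order in which its cells are split. The only points of the tree in the interior of a cell are those of the cell itself and of its descendants.

**Definition 2.1.** Give each cell an independent standard exponential variable $E_D$. In the *free process* started from $D$, the cell $D$ has generation $0$ and is born at time $0$. Each cell $D'$ lives for a time $E_{D'}$, then inserts $y_{D'}$ and is replaced by its children. We write $X_t(D)$ for the set of points inserted by time $t$.

The tree is countable, so an almost sure statement about the free process from each fixed cell holds simultaneously for all cells of the tree.

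**Lemma 2.2.**

1. *Almost surely, almost every $p\in P$ is interior to a cell of each generation, and these cells are eventually simplices.*
2. *For every starting cell, $\mathbb E\,\#X_t(D)\le2^de^{dt}$.*

*Moreover, $dn\le\#\mathcal D_n\le2dn$.*

*Proof.* A cell that is not a simplex is an iterated pyramid $\operatorname{Conv}(\{x_1,\dots,x_m\}\cup F)$ over a $(d-m)$-dimensional face $F$ of $P$, where $1\le m\le d-2$. Call $m$ its type. Its facets arise by omitting one $x_i$ or by replacing $F$ with a facet of $F$. It therefore has $m$ children of type $m$ and $2(d-m)$ of type $m+1$, where type $d-1$ is a simplex. This proves the description by induction (cf. [13, Lemma 3.12]). Every cell has between $d+1$ and $2d$ children, which bounds $\#\mathcal D_n$.

A uniform point of a pyramid has mean relative height $1/(d+1)$. The children of unchanged type thus occupy an expected fraction $m/(d+1)<1$ of their parent. Since cell boundaries are null sets, (1) follows.

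For (2), assign mass $2^{d-1-m}$ to type $m$ and mass $1$ to simplices. The children of any cell have at most $d+1$ times its mass in total. The expected mass alive at time $t$ is therefore at most $2^de^{dt}$, and the mass alive bounds $\#X_t(D)$. ∎

We now realize R-PDM on the same tree, allowing a deterministic schedule $\alpha_n\ge0$ in place of $\alpha$. Fix $\kappa\ge1$, and give each cell a second independent standard exponential variable $E_D'$. While $n$ points are present, $D\in\mathcal D_n$ has weight $\omega_D=e^{\alpha_ns_n(D)}\ge1$. Split $D$ as soon as
$$\int\min(\omega_D,\kappa)\,dt=E_D\qquad\text{or}\qquad\int(\omega_D-\kappa)^+\,dt=E_D',$$
where the integrals start at the birth of $D$. In the second case, call the split and the inserted point *forced*.

By memorylessness, the next cell split is $D$ with probability $\omega_D/Z_n$. Given this choice, the split is forced with probability $(1-\kappa/\omega_D)^+$. The point $y_D$ has not been used before, so the successive configurations have the law of R-PDM, whatever the value of $\kappa$. Let $T_n$ be the insertion time of $p_n$, with $T_1=0$.

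**Lemma 2.3.**

1. *There is an almost surely finite $R$ such that $T_n-T_j\le\frac1d\log(n/j)+R$ for all $j\le n$.*
2. *Let $D$ be born at time $b\le T_n$. Then $X_{T_n-b}(D)\subset\eta^n$. Conversely, let $y_{D'}\in\eta^n$, where $D'$ is $D$ or a descendant. If no split on the line from $D$ to $D'$, both included, is forced, then $y_{D'}\in X_{\kappa(T_n-b)}(D)$.*

*Proof.* The variables $\mathcal E_j=Z_j(T_{j+1}-T_j)$ are independent standard exponentials, and $Z_j\ge dj$. The series $\sum_j(\mathcal E_j-1)/j$ converges almost surely, which gives (1). For (2), a cell $D$ lives for at most $E_D$, and for at least $E_D/\kappa$ unless its split is forced. ∎

We also need formulas for a split of a simplex $D$ with vertices $v_0,\dots,v_d$ and barycentric coordinates $\beta_0,\dots,\beta_d$. Put
$$W(D)=\sum_j|\nabla\beta_j|.$$
Evaluating $\sum_j\beta_j=1$ at the incenter shows that the inradius is $1/W(D)$.

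Let $\theta_j=\beta_j(y_D)$. The child $D_i$ in which $y_D$ replaces $v_i$ has volume $\theta_i|D|$ and coordinates
$$\beta_i'=\beta_i/\theta_i,\qquad\beta_j'=\beta_j-\theta_j\beta_i/\theta_i\quad(j\ne i).\tag{2.1}$$
We may write $\theta_j=\xi_j/\sum_l\xi_l$, with independent standard exponentials $\xi_j$.

Consider a line of descent with indices $i_1,i_2,\dots$ and variables $\xi_{t,j}$, and apply the linear maps (2.1) successively to a vector $w^{(0)}\in\mathbb R^{d+1}$. With $\Gamma_t=\xi_{t,i_t}$ and $z_t=w^{(t-1)}_{i_t}/\Gamma_t$, we obtain
$$w^{(t)}=w^{(t-1)}+z_t\sum_{j\ne i_t}\xi_{t,j}(e_{i_t}-e_j).\tag{2.2}$$
If $i_m,\dots,i_t$ are distinct, this gives the triangular recursion
$$\Gamma_tz_t=w^{(m-1)}_{i_t}-\sum_{s=m}^{t-1}\xi_{s,i_t}z_s.\tag{2.3}$$
In that case, given $w^{(m-1)}$, the values $z_m,\dots,z_{t-1}$ involve none of the variables $\xi_{s,i_t}$ with $s\ge m$.

## 3. Convergence rates: Local Functions

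Define
$$\tau_d=\max\left\{\frac{16}{15},\ \frac1{2e}\log\frac{2d}{\log(d+1)}\right\},\qquad\bar\tau_d=3\log d+C_0,$$
where $C_0$ is a sufficiently large absolute constant. Our main result is the following.

**Theorem 3.1.** *Let $d\ge1$, let $J$ satisfy Assumption 1.1, and fix $\alpha\ge0$. Almost surely, for almost every $p\in P$,*
$$\frac1{d\bar\tau_d}\le\liminf_{n\to\infty}\frac{-\log\rho_n(p)}{\log n}\le\limsup_{n\to\infty}\frac{-\log\rho_n(p)}{\log n}\le\frac1{d\tau_d}.$$
*In particular, $J(p,\eta^n)\le n^{-1/(d\bar\tau_d)+o(1)}$ for every such $J$, while $J(p,\eta^n)\ge n^{-1/(d\tau_d)-o(1)}$ for $J=\operatorname{dist}$.*

We first prove both bounds for the free process in a simplex. Throughout, $r=e^{-L}$ with $L>0$. The free process has about $e^{dt}$ points at time $t$, so we must show that it reaches a typical ball of radius $r$ at a time of order $L\log d$.

### 3.1. The lower bound on the distance

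For a simplex $D$ and $0\le k\le d$, let $M_k(D)$ be the total $(d-k)$-dimensional volume of its faces of codimension $k$. Although a split creates $d+1$ children, it increases $M_k$ in expectation by a factor that is bounded independently of $d$.

**Lemma 3.2.** $\ \mathbb E\sum_iM_k(D_i)\le(2k+1)M_k(D)$.

*Proof.* For $k=d$ we count vertices, and the factor is $d+1$. Let $k<d$. A face of $D$ of codimension $k$ omits $k$ vertices, so it belongs to $k$ children. Every other such face of a child is $\operatorname{Conv}(\{y_D\}\cup G)$, where $G$ is a face of $D$ with $d-k$ vertices. It belongs to $k+1$ children.

The $(d-k)$-dimensional volume $V(y,G)$ of $\operatorname{Conv}(\{y\}\cup G)$ is convex in $y$ and vanishes on $G$. Hence
$$\mathbb E\,V(y_D,G)\le\frac1{d+1}\sum_{v_j\notin G}V(v_j,G).$$
When we sum over $G$, each face of codimension $k$ occurs $d+1-k$ times on the right. The total factor is at most $k+(k+1)\frac{d+1-k}{d+1}\le2k+1$. ∎

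The next lemma gives the better bound in small dimensions. Let $\Gamma$ have density $xe^{-x}$ on $(0,\infty)$, and put $\varphi(s)=\mathbb E(1+2/\Gamma)^s$.

**Lemma 3.3.** *For $0<s<1$,*
$$\mathbb E\sum_i|D_i|\,W(D_i)^s\le\varphi(s)\,|D|\,W(D)^s.$$
*Moreover, $\varphi'(0)<15/16$.*

*Proof.* Set $u_i=|\nabla\beta_i|/W(D)$, so that $\sum_iu_i=1$. By (2.1) and the triangle inequality,
$$W(D_i)/W(D)\le1+2u_i(1-\theta_i)/\theta_i.$$
Under the law with density $(d+1)\theta_i$, the ratio $(1-\theta_i)/\theta_i$ is distributed as $\Gamma'/\Gamma$, where $\Gamma'$ is an independent gamma variable of mean $d$. By concavity,
$$\mathbb E\sum_i\theta_i\Big(\frac{W(D_i)}{W(D)}\Big)^s\le\frac1{d+1}\sum_i\mathbb E\Big(1+\frac{2u_i\Gamma'}\Gamma\Big)^s\le\mathbb E\Big(1+\frac{2d}{(d+1)\Gamma}\Big)^s\le\varphi(s).$$
Integration by parts and Jensen's inequality give
$$\mathbb E\log(2+\Gamma)=\log2+1-\int_0^\infty\frac{e^{-x}}{2+x}\,dx\le\log2+\frac23.$$
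Also $\mathbb E\log\Gamma=1-\gamma$, where $\gamma$ is Euler's constant. Thus $\varphi'(0)\le\log2+\gamma-\frac13<0.9371<\frac{15}{16}$. ∎

**Proposition 3.4.** *Let $0<\tau<\tau_d$. There are $c,C>0$, depending only on $d$ and $\tau$, such that for every simplex $D$ of diameter at most $1$ and every $L>0$,*
$$\mathbb E\,|X_{\tau L}(D)+B_r|\le Cr^c.\tag{3.1}$$
*Consequently, almost surely, for almost every $p$, we have $\operatorname{dist}(p,X_t(D))\ge e^{-t/\tau-1}$ for all large $t$.*

*Proof.* We may assume that $L$ is large. Sorting points by the face that contains their nearest point in a simplex $D'$ gives
$$|D'+B_r|\le\sum_{k=0}^d(2r)^kM_k(D').\tag{3.2}$$
The bound on the diameter gives $M_k(D)\le C$ for every $k$.

*Case 1: $\tau<16/15$.* No inserted point is interior to a living cell $D'$. The part of $D'$ within distance $r$ of its boundary is the union of the sets $\{\beta_j\le r|\nabla\beta_j|\}$. For $0<s<1$, its volume is at most
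$$|D'|\min\{1,drW(D')\}\le|D'|(drW(D'))^s.$$
A given cell of generation $m$ is alive at time $t$ with probability $e^{-t}t^m/m!$, independently of the geometry. Moreover, $|D|W(D)^s=|D|^{1-s}(M_1(D)/d)^s\le C$. Using Lemma 3.3 inside $D$ and (3.2) outside $D$, we get
$$\mathbb E\,|X_{\tau L}(D)+B_r|\le Cr+Cr^{\,s-\tau(\varphi(s)-1)}.$$
The last exponent is positive for small $s$, since $\tau\varphi'(0)<1$.

*Case 2: $\tau<\frac1{2e}\log\frac{2d}{\log(d+1)}$.* Choose $a>1/2$ and $b<d/\log(d+1)$ with $\tau<\frac1{2e}\log(b/a)$. Put $m_0=\lceil aL\rceil$ and $m_1=\lfloor bL\rfloor$.

We combine Lemma 3.2 with (3.2) and apply $x^m\le m!\,e^x$ at $x=(2k+1)L/2$. This gives
$$\mathbb E\sum_{D'\text{ of generation }m}|D'+B_r|\le C\sum_{k=0}^de^{-kL}(2k+1)^m\le Cr^{-1/2}\,m!\Big(\frac2L\Big)^m.\tag{3.3}$$

For a cell of generation $m$, let $E_1,\dots,E_m$ be the lifetimes of its ancestors, oldest first. Call the cell *early* if
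$$S_m:=\frac{2e}L\sum_{j=1}^mjE_j\le m-m_0.$$
By Markov's inequality for $e^{-S_m}$, this has probability at most
$$e^{m-m_0}\prod_{j=1}^m\Big(1+\frac{2ej}L\Big)^{-1}\le\frac{r^a}{m!}\Big(\frac L2\Big)^m.$$
Lifetimes are independent of the geometry. By (3.3), the $r$-neighborhoods of all early cells of generation at most $m_1$ therefore have expected total volume at most $CLr^{a-1/2}$.

Now take a cell of generation $m_1$ such that neither it nor any ancestor is early. Then $S_m\ge(m-m_0)^+$ for all $m\le m_1$. By summation by parts, its birth time satisfies
$$\sum_{j=1}^{m_1}E_j=\frac L{2e}\bigg(\sum_{m=1}^{m_1-1}\frac{S_m}{m(m+1)}+\frac{S_{m_1}}{m_1}\bigg)\ge\frac L{2e}\sum_{j=m_0+1}^{m_1}\frac1j>\tau L.$$
So every point of $X_{\tau L}(D)$ lies in one of the early cells above, or is inserted by a cell of generation less than $m_1$. There are at most $(d+1)^{m_1}$ cells of the second kind. Hence
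$$\mathbb E\,|X_{\tau L}(D)+B_r|\le CLr^{a-1/2}+Cr^{\,d-b\log(d+1)},$$
and both exponents are positive.

This proves (3.1). The last assertion follows from the Borel–Cantelli lemma along integer $L$ and the monotonicity of $X_t(D)$. ∎

### 3.2. The upper bound on the distance

The *width* of a convex body is the least distance between two parallel hyperplanes enclosing it. The cell containing a typical point becomes thin at a rate that does not deteriorate with $d$.

**Lemma 3.5.** *There is an absolute $c_*>0$ with the following property. Let $p$ be uniform in a simplex $D$ and independent of the free process. Let $D(t)$ be the cell containing $p$ at time $t$. Then $\mathbb E\operatorname{width}(D(t))^{1/2}\le Ce^{-c_*t}$, where $C$ depends on $D$.*

The proof is in Appendix A. The next lemma brings faces of high codimension close to a prescribed point.

**Lemma 3.6.** *Let $D$ be a simplex of diameter at most $1$, let $x\in D$, and let $1\le K\le d$. With probability at least $cr^K$, some child has a face of codimension $K$ that contains $y_D$ and meets $x+B_r$. The constant $c$ depends only on $d$.*

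*Proof.* Let $I$ index the $K+1$ smallest of the coordinates $x_j=\beta_j(x)$, and put $b=\sum_{j\in I}x_j$. Then $x_j\ge b/(K+1)$ for $j\notin I$. Write $(x_j)_{j\in I}=b\sigma$, with $\sigma$ in the probability simplex $\Delta_I$.

Put $\ell=\sum_{j\in I}\theta_j$. The vector $\mu=(\theta_j/\ell)_{j\in I}$ is uniform in $\Delta_I$ and independent of $\ell$. The event
$$\mu\in(1-r)\sigma+r\Delta_I,\qquad\ell\ge\frac{K+1}{K+2}$$
therefore has probability at least $cr^K$. On this event, $\theta_j/\ell\le1/(K+1)$ for $j\notin I$. Thus
$$x'=\frac b\ell\,y_D+\sum_{j\notin I}\Big(x_j-\frac{b\theta_j}\ell\Big)v_j$$
is a convex combination of $y_D$ and the $d-K$ vertices outside $I$. These points span a face of codimension $K$ of $D_i$, for any $i\in I$. Finally, $|x'-x|=b\,|\sum_{j\in I}(\mu_j-\sigma_j)v_j|\le r$. ∎

**Proposition 3.7.** *Let $D$ be a simplex of diameter at most $1$. Almost surely, for almost every $p\in D$, we have $\operatorname{dist}(p,X_t(D))\le Ce^{-t/\bar\tau_d}$ for all large $t$.*

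*Proof.* For $k\ge2$, call a cell *$k$-attached* to a ball if one of its faces of codimension $k$ meets the ball. Also call it $2$-attached if some line through its interior has its entire chord in the ball.

Almost surely, a $k$-attached cell has at least $k$ children that are $k$-attached to the same ball. A face of codimension $k$ is inherited by $k$ children. A fixed chord through the interior almost surely meets the boundaries of the children in finitely many points. If it met the interior of only one child, it would lie in that child. Both endpoints would then lie in the same facet of the parent, which is impossible.

*One stage.* Start with a cell that is $k$-attached to $p+B_\rho$, and let $1\le K\le d$. At each split, keep exactly $k$ attached children. The $N$th split of a kept cell occurs after a time
$$U_N=\sum_{i=0}^{N-1}\frac{\mathcal E_i}{1+i(k-1)},$$
with independent standard exponentials $\mathcal E_i$. Hence
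$$\mathbb E\,e^{U_N/2}=\prod_{i=0}^{N-1}\Big(1-\frac1{2+2i(k-1)}\Big)^{-1}\le CN^{1/(2(k-1))}.$$
For $N=\lceil r^{-K-1}\rceil$, we get $U_N\le\frac{K+2}{k-1}L$, except with probability at most $Cr^{1/(2(k-1))}$.

Each kept cell meets $p+B_\rho$. By Lemma 3.6, its split has conditional probability at least $cr^K$ of creating a face of codimension $K$ that contains the new point and meets $p+B_{\rho+r}$. All $N$ splits fail with probability at most $e^{-c/r}$. The first success is a stopping time, so the next stage can start afresh from a child having this face.

*Iteration.* Let $p$ be uniform in $D$. By Lemma 3.5, the cell $D(L/c_*)$ has width at most $r$, except with probability at most $Cr^{1/2}$. The chord through $p$ in the direction of the width then makes it $2$-attached to $p+B_r$.

Put $k_j=3^j+1$, and let $q\ge1$ be minimal with $k_q\ge d$. Then $q\le1+\log_3d$. For $j=0,\dots,q-1$, run one stage with $k=k_j$ and $K=\min\{d,k_{j+1}\}$. The last face has codimension $d$, so it is the inserted point itself. The total time is at most
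$$\frac L{c_*}+\sum_{j=0}^{q-1}(3+3^{1-j})L\le\Big(3\log d+8+\frac1{c_*}\Big)L.$$
With $C_0=8+1/c_*$, we conclude that
$$\mathbb P\big(\operatorname{dist}(p,X_{\bar\tau_dL}(D))>(q+1)r\big)\le Cr^c.$$
The Borel–Cantelli lemma along integer $L$, Fubini's theorem and monotonicity finish the proof. ∎

### 3.3. Return to R-PDM

**Lemma 3.8.** *Fix $\alpha\ge0$ and $\kappa>1$. Almost surely, every cell is eventually split, only finitely many splits are forced, and*
$$\frac{1-o(1)}{\kappa d}\log n\le T_n\le\frac1d\log n+R.$$

*Proof.* The weights are bounded, so $Z_n\le Cn$ and $T_n\to\infty$. Every cell is therefore eventually split. By Lemma 2.2(1) and Proposition 3.7, the inserted points are dense in $P$, so $h_n\to0$ by compactness. Since $s_n(D)\le L_Jh_n$, all weights are eventually at most $\kappa$, and no further split is forced.

By Lemma 2.3(2), the configuration $\eta^n$ is contained in the union of a fixed finite set and finitely many sets $X_{\kappa T_n}(D)$. Here $D$ ranges over $\mathcal D_1$ and the children of forced splits. Lemma 2.2(2) and the Borel–Cantelli lemma give $\#X_t(D)\le e^{(d+o(1))t}$. Hence $n\le e^{(\kappa d+o(1))T_n}$. The upper bound on $T_n$ is Lemma 2.3(1). ∎

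*Proof of Theorem 3.1.* Fix $\kappa>1$ and $0<\tau<\tau_d$. By Lemmas 2.2 and 3.8, almost every $p$ is interior to a simplex cell $D$ whose subtree contains no forced split. If $b$ is its birth time, then for large $n$,
$$X_{T_n-b}(D)\subset\eta^n\cap\operatorname{int}D\subset X_{\kappa T_n}(D).$$
Points outside $\operatorname{int}D$ stay a fixed distance away from $p$. Propositions 3.4 and 3.7 therefore give, for almost every such $p$ and all large $n$,
$$e^{-\kappa T_n/\tau-1}\le\rho_n(p)\le Ce^{-(T_n-b)/\bar\tau_d}.$$
By Lemma 3.8, the lower and upper limits in the theorem lie between $1/(\kappa d\bar\tau_d)$ and $\kappa/(d\tau)$. The law of $(\eta^n)$ does not depend on $\kappa$, so we may let $\kappa\downarrow1$ and $\tau\uparrow\tau_d$ along sequences. ∎

## 4. Convergence rates: Global Functions

By Fatou's lemma, Theorem 3.1 gives
$$h_n\ge\frac1{|P|}\int_P\rho_n(p)\,dp\ge n^{-1/(d\tau_d)-o(1)}\qquad\text{almost surely}.\tag{4.1}$$
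The maximum is much larger in high dimensions, because some cells of large inradius remain unsplit for a long time.

**Theorem 4.1.** *There is an absolute $d_1$ such that the following holds for $d\ge d_1$. For every $J$ satisfying Assumption 1.1 and every fixed $\alpha\ge0$, almost surely,*
$$h_n\ge n^{-14/(d\log^3d)}\qquad\text{for all large }n.$$

The following lemma supplies these cells.

**Lemma 4.2.** *Let $m=d+1$, $a\ge1$ and $\Lambda=6m^3e^{2m/a^2}$. Fix a permutation $(i_1,\dots,i_m)$ of $\{0,\dots,d\}$, and let $A$ be the product of the matrices (2.1) along this line of descent. Then*
$$\mathbb P\Big(\sum_{j,l}|A_{jl}|\le\Lambda\Big)\ge\tfrac12e^{-am}.$$

*Proof.* With probability $e^{-am}$, all of $\Gamma_1,\dots,\Gamma_m$ are at least $a$. Condition on any such values, and let $w^{(0)}$ be a standard basis vector. Define
$$\Sigma_t=\sum_{s\le t}z_s,\qquad Q_t=1+\sum_{s\le t}\mathbb Ez_s^2,\qquad Y_t=w^{(0)}_{i_t}-\sum_{s<t}(\xi_{s,i_t}-1)z_s.$$
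The independence noted after (2.3) gives $\mathbb EY_t^2\le Q_{t-1}$. The recursion (2.3) becomes
$$z_t=\frac{Y_t-\Sigma_{t-1}}{\Gamma_t},\qquad\Sigma_t=\Big(1-\frac1{\Gamma_t}\Big)\Sigma_{t-1}+\frac{Y_t}{\Gamma_t}.$$
The second expression is a convex combination, so $\mathbb E\Sigma_t^2\le Q_{t-1}$ by induction. It follows that $\mathbb Ez_t^2\le4Q_{t-1}/a^2$, and hence $Q_m\le e^{4m/a^2}$.

The variables $\xi_{t,j}$ with $j\ne i_t$ are independent of $z_t$. By (2.2),
$$\mathbb E\|w^{(m)}\|_1\le1+2d\sum_{t\le m}\mathbb E|z_t|\le3m^2e^{2m/a^2}.$$
The vectors $w^{(m)}$ so obtained are the $m$ columns of $A$. Sum over them and apply Markov's inequality. ∎

*Proof of Theorem 4.1.* Take $a=\frac23\log d$. Call a descendant of a simplex, $m$ generations down, *good* if its indices form a permutation and the event of Lemma 4.2 occurs. A good descendant $D'$ of $D$ satisfies $W(D')\le\Lambda W(D)$.

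Goodness depends only on the variables $\xi$, not on the shape of $D$. Repeatedly passing to good descendants thus gives a Galton–Watson process with bounded offspring and mean $\mu\ge\frac12m!\,e^{-am}$. As $d\to\infty$,
$$\log\mu\ge\Big(\frac13-o(1)\Big)d\log d,\qquad\log\Lambda=\Big(\frac92+o(1)\Big)\frac d{\log^2d}.\tag{4.2}$$
For large $d$, the process survives with positive probability. On survival, the size of its $g$th level divided by $\mu^g$ has a positive limit almost surely [2, Chapter I]. The tree has infinitely many disjoint subtrees rooted at simplices. They are independent, so almost surely the process survives in one of them.

Fix $\kappa>1$ and $\epsilon\in(0,1)$, and condition on the geometry. The probability that all cells at level $g$ have $E_D\le(1-\epsilon)g\log\mu$ is at most $\exp(-c\mu^{\epsilon g})$, where $c>0$ depends on the geometry. These probabilities are summable. So for every large $g$, there is a cell at level $g$ with
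$$E_D>(1-\epsilon)g\log\mu,\qquad1/W(D)\ge c\Lambda^{-g}.$$
By Lemma 3.8, its split is not forced if $g$ is large.

Take $g=\lceil\kappa T_n/((1-\epsilon)\log\mu)\rceil$. This cell has not been split by time $T_n$, so its interior contains no point of $\eta^n$. Thus $h_n\ge c\Lambda^{-g}$. Using $T_n\le\frac1d\log n+R$ and letting $\kappa\downarrow1$ and $\epsilon\downarrow0$, we obtain
$$\limsup_{n\to\infty}\frac{-\log h_n}{\log n}\le\frac{\log\Lambda}{d\log\mu}.$$
By (4.2), the right side is at most $(27/2+o(1))/(d\log^3d)$. ∎

**Remark 4.3.** Theorem 4.1 is one-sided: we do not prove that $d\log^3d$ is the exact order. In Theorem 3.1, we do not prove that the lower and upper limits agree.

## 5. Example: Reduced bases for a moving source

The lower bounds also apply in the setting that motivated [12]. Fix $\nu>1$ and put $s=\nu+d/2$. Let $\mathcal V=H^s(\mathbb R^d)$, with norm $\|(1-\Delta)^{s/2}f\|_{L^2}$, and let $u(p)\in\mathcal V$ solve $(1-\Delta)^su=\delta_p$. Define
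$$J(p,\eta)=\operatorname{dist}_{\mathcal V}\big(u(p),\ \operatorname{span}\{u(q):q\in\eta\}\big).$$
The exact greedy method for this problem is the $P$-greedy algorithm for the Sobolev kernel. It achieves $\max_pJ(p,\eta^n)=O(n^{-\nu/d})$ [15].

**Corollary 5.1.** *This $J$ satisfies Assumption 1.1. For R-PDM with fixed $\alpha$, almost surely,*
$$\max_pJ(p,\eta^n)\ge n^{-\nu/(d\tau_d)-o(1)}.$$
*If $d\ge d_1$, then also $\max_pJ(p,\eta^n)\ge c\,n^{-14\nu/(d\log^3d)}$ for all large $n$.*

*Proof.* The vector $u(p)$ represents evaluation at $p$. Since $\mathcal V$ embeds in $C_b^1(\mathbb R^d)$, the map $u$ is bounded and Lipschitz, which gives Assumption 1.1. By duality,
$$J(p,\eta)=\sup\{f(p):\|f\|_{\mathcal V}\le1,\ f|_\eta=0\}.$$
A rescaled smooth bump, with value $1$ at $p$ and support in the open ball of radius $\rho\le1$ about $p$, has norm at most $C\rho^{-\nu}$. Hence $J(p,\eta)\ge c\operatorname{dist}(p,\eta)^\nu$. Now apply (4.1) and Theorem 4.1. ∎

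## 6. R-PDM with a growing weight parameter

With fixed $\alpha$, all weights tend to $1$. We now determine how fast $\alpha_n$ must grow to repair the rate.

**Theorem 6.1.** *Let $J$ satisfy Assumption 1.1, let the scores be exact cell averages, and let $\alpha_n\ge0$ be deterministic.*

1. *If $\alpha_n\ge n^{1/d}$, then $\mathbb E\int_PJ(p,\eta^n)\,dp\le Cn^{-1/d}\log(n+1)$.*
2. *If $\alpha_n=O(n^a)$ with $0\le a<1/d$, there is $\epsilon=\epsilon(a,d)>0$ such that, almost surely, for almost every $p$, we have $\rho_n(p)\ge n^{-1/d+\epsilon}$ for all large $n$.*

For $J=\operatorname{dist}$, part (2) and Fatou's lemma show that the expected integrated error is at least $cn^{-1/d+\epsilon}$. Thus $a=1/d$ is the exact threshold among the schedules $\alpha_n=n^a$.

*Proof.* The points whose distance from their predecessors is at least $\rho$ are $\rho$-separated, so there are at most $C\rho^{-d}$ of them. The $k$th largest of these distances is therefore at most $Ck^{-1/d}$, and
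$$\sum_{j\le n}J(p_{j+1},\eta^j)\le Cn^{1-1/d}\log(n+1).\tag{6.1}$$
Write $\pi_j(D)=e^{\alpha_js_j(D)}/Z_j$. Since the scores are averages,
$$\mathbb E[J(p_{j+1},\eta^j)\mid\eta^j]=\sum_D\pi_j(D)s_j(D).\tag{6.2}$$

*Part (1).* The right side of (6.2) equals $(\log Z_j-H_j)/\alpha_j$, where $H_j\le\log(2dj)$ is the entropy of $\pi_j$. It is therefore at least
$$\max_Ds_j(D)-\frac{\log(2dj)}{\alpha_j}\ge\frac1{|P|}\int_PJ(p,\eta^j)\,dp-\frac{\log(2dj)}{j^{1/d}}.$$
Take expectations, sum over $n/2\le j\le n$, and use (6.1) and the monotonicity of $J$.

*Part (2).* Use the coupling of Section 2 with $\kappa=1$. Let $f_j$ be the probability that $p_j$ is forced. Since $1-e^{-x}\le x$, equation (6.2) gives $f_{j+1}\le\alpha_j\,\mathbb EJ(p_{j+1},\eta^j)$. Put $b=\frac12(1/d-a)$. By (6.1) and dyadic summation,
$$\sum_{j\le n}f_j\le Cn^{1-b},\qquad\sum_{j>N}\frac{f_j}j\le CN^{-b}.\tag{6.3}$$

Call a simplex a *seed of step $j$* if it is created by the insertion of $p_j$ and that insertion is forced. Given the history up to its birth, the subtree of a seed is a free process. Fix an integer $R_0\ge1$. Let $Y_n$ be the union of the forced points of $\eta^n$ and the sets
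$$X_{\frac1d\log(n/j)+R_0}(D),\qquad D\text{ a seed of step }j\le n.$$
On the event $R\le R_0$, Lemma 2.3 shows that every simplex cell $D_*$ of the tree satisfies
$$\eta^n\cap\operatorname{int}D_*\subset Y_n\cup X_{\frac1d\log n+R_0}(D_*).\tag{6.4}$$
To see this, follow the ancestry of an unforced point back to the last forced split in the subtree of $D_*$, or to $D_*$ if there is none.

Take $\tau=21/20<\tau_d$, and let $c\le1$ be the exponent in (3.1). Put
$$\delta=\frac c{4d},\qquad\epsilon'=\frac{b\delta}{30d},\qquad r=n^{-1/d+\epsilon'}.$$
For large $n$, we have $\frac1d\log n+R_0\le\tau L$ and $r\le n^{-1/(2d)}$. There are at most $2dn^\delta$ seeds of steps $j\le n^\delta$. By (3.1), they contribute at most $Cn^\delta r^c\le Cn^{-\delta}$ to $\mathbb E|Y_n+B_r|$.

By Lemma 2.2(2) and (6.3), the expected number of remaining points of $Y_n$ is at most
$$Cn^{1-b}+C\sum_{j>n^\delta}f_j\,\frac nj\le Cn^{1-b\delta}.$$
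These contribute at most $Cn^{1-b\delta}r^d=Cn^{d\epsilon'-b\delta}$. The last set in (6.4) is also covered by (3.1). The $r$-neighborhood of the right side of (6.4) thus has expected volume bounded by a negative power of $n$.

Apply the Borel–Cantelli lemma along $n=2^l$, for all $R_0$ and $D_*$. By Lemma 2.2(1), almost every $p$ satisfies $\rho_n(p)>n^{-1/d+\epsilon'}$ for all large such $n$. Monotonicity gives the claim with $\epsilon=\epsilon'/2$. ∎

**Remark 6.2.** The rate can also be repaired with $\alpha$ fixed, by multiplying each weight in (1.1) by $|D|$. The kernel then dominates $e^{-\alpha L_J}\mathrm{unif}_P$. The configuration therefore contains an independent uniform sample of size proportional to $n$, and $h_n=n^{-1/d+o(1)}$ almost surely.

## Appendix A. Decay of the width

*Proof of Lemma 3.5.* Let $D^{(m)}$ be the cell of generation $m$ containing $p$. The generation of $D(t)$ is Poisson with mean $t$ and is independent of $(D^{(m)})$. It therefore suffices to find an absolute $\vartheta<1$ with
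$$\mathbb E\operatorname{width}(D^{(m)})^{1/2}\le C\vartheta^m,\tag{A.1}$$
and to take $c_*=1-\vartheta$.

Given the preceding cells, $p$ is uniform in $D^{(m-1)}$, so it falls in child $i$ with probability $\theta_i$. The steps are consequently independent and can be generated as follows. The index $i_m$ is uniform on $\{0,\dots,d\}$. Given $i_m$, the variables $\xi_{m,j}$ are independent, $\Gamma_m=\xi_{m,i_m}$ has density $xe^{-x}$, and the others are standard exponentials.

Every simplex satisfies $\operatorname{width}(D')^d\le d!\,|D'|$. The ratios $|D^{(m)}|/|D^{(m-1)}|$ are independent, identically distributed and less than $1$. This proves (A.1) with a $\vartheta$ depending on $d$. It remains to treat all $d\ge d_0$, for an absolute $d_0$ of our choice.

A log-concave density on $\mathbb R$ with variance at least $\sigma^2$ is bounded by $1/\sigma$ [11, Lemma 5.5]. This applies to nonconstant affine combinations of independent exponentials. If $Y$ has such a density and is independent of $\Gamma$, then $\mathbb E\Gamma=2$ gives
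$$\mathbb P(|Y|/\Gamma\le\epsilon\sigma)\le4\epsilon,\qquad\text{and hence}\qquad\mathbb E(|Y|/\Gamma)^{-1/2}\le4\sigma^{-1/2}.\tag{A.2}$$

Choose a unit vector $v$ such that all $w_j^{(0)}=v\cdot\nabla\beta_j$ are nonzero, and use the notation of (2.2). Let $\mathcal G_m$ be generated by the first $m-1$ steps together with $i_m$ and $\Gamma_m$. Then $z_m$ is $\mathcal G_m$-measurable.

Given $\mathcal G_m$ and all the indices, $w^{(m)}_{i_{m+1}}$ is log-concave with variance at least $z_m^2$, by (2.2). Thus all $z_m$ are almost surely nonzero, and (A.2) gives
$$\mathbb E\big[|z_{m+1}|^{-1/2}\,\big|\,\mathcal G_m,(i_t)_t\big]\le4|z_m|^{-1/2}.\tag{A.3}$$

We improve this over a block of $u$ steps. Condition on $\mathcal G_m$ and on indices for which $i_m,\dots,i_{m+u}$ are distinct. Put $V_t=\sum_{s=m}^tz_s^2$. For $m<t\le m+u$, given also $z_m,\dots,z_{t-1}$, the right side of (2.3) is log-concave with variance $V_{t-1}$ and is independent of $\Gamma_t$.

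By (A.2) with $\epsilon=1/8$, we have $V_t\ge\frac{65}{64}V_{t-1}$ with conditional probability at least $1/2$. Since $V_t$ never decreases, each step multiplies the expectation of $V_t^{-1/4}$ by at most
$$\zeta=\tfrac12\big(1+(64/65)^{1/4}\big)<1.$$
Using the second estimate of (A.2) at the last step, we find that the conditional expectation of $|z_{m+u}|^{-1/2}$ is at most $4\zeta^{u-1}|z_m|^{-1/2}$.

The indices fail to be distinct with probability at most $(u+1)^2/d$. In that case, we apply (A.3) $u$ times. Altogether,
$$\mathbb E\big[|z_{m+u}|^{-1/2}\,\big|\,\mathcal G_m\big]\le\Big(4\zeta^{u-1}+\frac{4^u(u+1)^2}d\Big)|z_m|^{-1/2}.$$
Choose first $u$ and then $d_0$, both absolute, so that the factor is at most $1/2$ for $d\ge d_0$. Together with (A.3) and $\mathbb E|z_1|^{-1/2}<\infty$, this gives $\mathbb E|z_m|^{-1/2}\le C2^{-m/u}$.

Finally, $w^{(m)}_{i_m}$ is the derivative in direction $v$ of a barycentric coordinate of $D^{(m)}$. Hence
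$$\operatorname{width}(D^{(m)})\le\frac1{|w^{(m)}_{i_m}|}=\frac1{|z_m|\sum_j\xi_{m,j}}\le\frac1{|z_m|\,\xi},$$
where $\xi$ is one of the variables $\xi_{m,j}$ with $j\ne i_m$. It is a standard exponential independent of $z_m$, and $\mathbb E\xi^{-1/2}<\infty$. This proves (A.1) with $\vartheta=2^{-1/u}$ for $d\ge d_0$. ∎
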